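# Unions of a Bounded Number of Tree Pattern Languages Are Hard to Learn in Subexponential Time: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many tree patterns a learner running in time $2^{O(n^\alpha)}$, $0<\alpha<1$, needs in order to PAC-learn a union of $k$ tree pattern languages from examples of size $n$. For every $2\le k\le n^{o(1)}$, we show that $n^{(1-\alpha+o(1))(k-1)}$ patterns suffice, and that the exponent is optimal under the randomized Exponential Time Hypothesis. The lower bound holds over a fixed alphabet of two symbols, and even for learners that output a nondeterministic tree automaton with that many states available at each position.

## 1 Preliminary

We fix a finite ranked alphabet $\Sigma$ containing a constant $\mathbf a$ and a symbol $\mathbf f$ of arity at least two. We write $[m]=\{1,\dots,m\}$. Throughout, $n$ bounds the size of the examples, and $k=k(n)$ is polynomial-time computable with $2\le k\le n^{o(1)}$. In particular, $k$ may be any constant $k\geq2$.

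A *tree pattern* $\pi$ is a term over $\Sigma$ with variables. Its size $|\pi|$ is its number of nodes, and $L(\pi)$ is the set of its ground instances. It is *regular* if no variable is repeated. We write $\pi\le\pi'$ if $\pi$ is an instance of $\pi'$. As in Arimura [2], $\mathcal{TPL}^k$ and $\mathcal{TPL}^k_{reg}$ denote the unions of at most $k$ tree pattern languages and of at most $k$ regular ones.

Every nonempty finite set $P$ of ground trees has a *least general generalization* $\mathrm{lgg}(P)$, computable in polynomial time, such that $P\subseteq L(\pi)$ iff $\mathrm{lgg}(P)\le\pi$ (Plotkin [14]). It keeps the symbols common to all trees of $P$ down to the topmost positions where they disagree, and has variables at those positions. Two such positions get the same variable iff their subtrees are equal in every tree of $P$.

A *tree automaton* has finitely many states, some of them accepting, and rules $g(s_1,\dots,s_d)\to s$ for symbols $g$ of arity $d$. It may be nondeterministic. A run assigns states to the positions of a tree according to the rules, and is accepting if the root gets an accepting state. A state is *live* at a position if some accepting run on some tree puts it there. The *width* of the automaton is the largest number of states live at one position.

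The width is at most the number of states. A union of $t$ regular pattern languages has an automaton of width at most $t$: for each pattern, take one state per non-variable position and one state that matches every tree.

A *sample* is a pair $(Pos,Neg)$ of disjoint finite sets of ground trees. A hypothesis is *consistent* with it if it accepts all of $Pos$ and none of $Neg$. The *width on a sample* counts only the positions that occur in its trees. It can be computed in polynomial time, by discarding the states that no tree reaches and then working down from the root.

A *PAC-learner running in time $T(n)$* is given $n,\varepsilon_0,\delta_0$ and labeled examples drawn from an arbitrary distribution on trees of size at most $n$. In time $T(n)\,\mathrm{poly}(1/\varepsilon_0,1/\delta_0)$, it outputs a hypothesis that has error at most $\varepsilon_0$ with probability at least $1-\delta_0$.

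**Theorem 1 (Blumer et al. [4])** *Let $\mathcal H$ be a finite set of hypotheses. With probability at least $1-\delta_0$, every member of $\mathcal H$ consistent with $\lceil\varepsilon_0^{-1}\ln(|\mathcal H|/\delta_0)\rceil$ random examples has error at most $\varepsilon_0$.*

We use the *randomized Exponential Time Hypothesis* (rETH) in the form given by the sparsification lemma [9]: no bounded-error randomized algorithm decides 3SAT with $N$ clauses in time $2^{o(N)}$.

## 2 The class $\mathcal{TPL}^k$ is hard to learn in subexponential time

Arimura [2] proved that the consistency problem for $\mathcal{TPL}^k$ is NP-complete for every $k\ge2$, by a reduction from the problem for $k$-term DNF [13]. That theorem concerns polynomial time and hypotheses of $k$ patterns. We relax both restrictions, through the following promise problem.

> **GAP-CONSISTENCY($k,t$)**
> **Instance:** An integer $n$ and a sample of total size $m$ whose trees have size at most $n$.
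> **Yes:** Some union of $k$ regular tree pattern languages is consistent with the sample.
> **No:** No union of at most $t$ tree pattern languages is consistent with the sample, and neither is any tree automaton of width at most $t$ on the sample.

We reduce from label cover. An instance is a bipartite graph with edge set $E$ and a relation $R_e\subseteq\{0,1\}^\lambda\times\{0,1\}^\lambda$ for every edge $e$. A *labeling* $\sigma$ maps the vertices to $\{0,1\}^\lambda$. It *satisfies* $e=(u,v)$ if $(\sigma(u),\sigma(v))\in R_e$.

**Theorem 2 (Moshkovitz and Raz [11])** *For $\gamma=N^{-o(1)}$, a 3CNF formula with $N$ clauses can be transformed, in time $\mathrm{poly}(N)\,2^{\mathrm{poly}(1/\gamma)}$, into a label cover instance with $|E|\le N^{1+o(1)}\mathrm{poly}(1/\gamma)$ and $\lambda\le\mathrm{poly}(1/\gamma)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most $\gamma|E|$ edges.*

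Our main theorem follows. Section 3 shows that its exponent is the best possible.

**Theorem 3** *Assume rETH. Let $0<\alpha<1$, $0<\varepsilon<1-\alpha$, and*
$$t=n^{(1-\alpha-\varepsilon)(k-1)}.$$
*Then no randomized algorithm solves* GAP-CONSISTENCY$(k,t)$ *in time $2^{O(n^\alpha)}m^{O(1)}$.*

Several devices in the proof are borrowed. The position-dependent tags in Claim 1 adapt those of [2]. Label cover was applied to learning DNF by Khot and Saket [10]. The code in Claim 2 is a standard random list-recoverable code, and amplification by random tuples is due to Zuckerman [15]. Chalermsook, Laekhanukit and Nanongkai [5] combined such amplification with Theorem 2 to obtain a tight time–approximation trade-off for independent sets.

**Proof.** Take a formula with $N$ clauses, $N$ large, and put $n=\lceil N^{1/(\alpha+\varepsilon/2)}\rceil$. We construct a sample in randomized time $2^{n^{o(1)}}$.

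*Encoding by trees.* Write $\langle s,s'\rangle=\mathbf f(s,s',\mathbf a,\dots,\mathbf a)$. The *list* of $s_1,\dots,s_d$ is the term $\langle s_1,\langle s_2,\dots\langle s_d,\mathbf a\rangle\dots\rangle\rangle$. For $\nu\ge1$, let $\mathrm{tag}_\nu$ be the list of the binary digits of $\nu$, with the digits written as $\mathbf a$ and $\langle\mathbf a,\mathbf a\rangle$. The tags are distinct, have root $\mathbf f$, and have logarithmic size.

Let $\tau$ be a regular pattern with variables $\xi_1,\xi_2,\dots$. An *encoding* over $\tau$ is a tree obtained by replacing each $\xi_\nu$ either by $\mathrm{tag}_\nu$ (the variable is *on*) or by $\mathbf a$ (it is *off*).

**Claim 1.** The lgg of a nonempty set of encodings is obtained from $\tau$ by substituting the common values of the variables on which they all agree. In particular, it is regular.

*Proof for Claim 1.* The topmost disagreements are at the positions of the remaining variables. If $\xi_\nu$ is one of these, some tree of the set has $\mathrm{tag}_\nu$ at its position, and no other variable ever takes this value. So no two of these positions get the same variable. (*End of the proof for Claim 1*)

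Suppose that $Pos$ consists of encodings over $\tau$. In a consistent union, we may discard the patterns that match no positive example and replace each other pattern by the lgg of the positive examples it matches. By Claim 1, a consistent union of at most $t$ patterns thus gives a consistent automaton of width at most $t$. For the No case it is therefore enough to exclude automata.

*Parameters.* Put $C=\lceil16/\varepsilon\rceil$ and
$$\ell=\lceil8k^2\ln n\rceil,\qquad q=2\ell,\qquad \delta=q^{-C},\qquad \ell'=128\ell/\delta^2,\qquad \gamma=\delta/(9\ell'^2).$$
Apply Theorem 2 with this $\gamma$ to get $E$ and $\lambda$. Then put
$$r=\lambda\ell',\qquad p=\delta r/2=64\lambda\ell/\delta,\qquad p'=\lceil4\ell\ln n\rceil,\qquad K=r|E|,\qquad M=\lceil n^{1-\varepsilon/4}\rceil .$$
Let $D$ be the least integer with $\delta^D\le1/(4n)$, and let $A=([q]^2)^D$.

Each of $\ell,q,1/\delta,\ell',1/\gamma,\lambda,r,p,p',D$ is at most $(k\log n)^{O(1)}=n^{o(1)}$. Hence $K\le n^{\alpha+\varepsilon/2+o(1)}$ and $M/K\ge n^{1-\alpha-3\varepsilon/4-o(1)}$. For large $n$ we obtain
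$$|A|\le q^2(4n)^{2/C}\le n^{\varepsilon/8+o(1)},\qquad 4kp\,t\le (M/K)^{k-1}.\tag{1}$$

*Queries.* Choose a uniformly random map $\mathrm{Enc}:\{0,1\}^\lambda\to[q]^r$. A *piece* is a pair $(e,g)\in E\times[r]$, so there are $K$ pieces. If $e=(u,v)$, the value of this piece under a labeling $\sigma$ is
$$\bigl(\mathrm{Enc}(\sigma(u))_g,\ \mathrm{Enc}(\sigma(v))_g\bigr)\in[q]^2 .$$
Let $X$ be a set of $M$ *queries*. Assign to each query a $D$-tuple of pieces, all chosen independently and uniformly. The *answer* $\sigma(x)\in A$ to a query $x$ is the tuple of the values of its pieces.

**Claim 2.** With probability at least $9/10$, both of the following hold.

(a) For any $4\lambda\ell$ coordinates $g\in[r]$ and any sets $L_g\subseteq[q]$ of size at most $\ell$, fewer than $\ell'$ labels $y$ satisfy $\mathrm{Enc}(y)_g\in L_g$ at all these coordinates.

(b) Any $K$ queries together contain at least $\delta K$ distinct pieces.

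*Proof for Claim 2.* Fix $\ell'$ distinct labels and one coordinate. Their symbols at this coordinate lie in some set of size at most $\ell=q/2$ with probability at most $2^q2^{-\ell'}\le2^{-\ell'/2}$. There are at most $2^{\lambda\ell'}=2^r$ choices of labels and $2^r$ choices of coordinates. So (a) fails with probability at most $2^{2r}2^{-2\ell r}\le2^{-r}$.

A union bound over sets of $K$ queries and sets of fewer than $\delta K$ pieces shows that (b) fails with probability at most $M^K2^K\delta^{DK}\le2^{-K}$. (*End of the proof for Claim 2*)

Call a set $Y\subseteq X\times A$ *unavoidable* if there is an edge $e$ such that every labeling $\sigma$ satisfying $e$ has $(x,\sigma(x))\in Y$ for some $x$.

**Claim 3.** Suppose that the formula is unsatisfiable and that (a) and (b) hold. For $i\in[p]$, let $G_i$ be a set of at least $K$ queries, and for $x\in G_i$ let $L_i(x)\subseteq A$ have size at most $\ell$. Then there are $x_1\in G_1,\dots,x_p\in G_p$ such that
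$$\bigcup_{i\in[p]}\{x_i\}\times\bigl(A\setminus L_i(x_i)\bigr)$$
is unavoidable.

*Proof for Claim 3.* Let $E_{i,g}$ be the set of edges $e$ such that $(e,g)$ occurs in a query of $G_i$. By (b) and averaging, for each $i$ at least $\delta r/2=p$ coordinates $g$ have $|E_{i,g}|\ge\delta|E|/2$. So we can choose distinct $g_1,\dots,g_p$ such that every $E_i:=E_{i,g_i}$ has at least $\delta|E|/2$ edges.

Let $I_e=\{i:e\in E_i\}$. By averaging again, at least $\delta|E|/4$ edges have $|I_e|\ge\delta p/4=16\lambda\ell$. Assign each index $i$ at random to one of the two sides of the bipartite graph. For such an edge, Chebyshev's inequality shows that each side receives at least a quarter of $I_e$ with probability at least $1-4/|I_e|\ge1/2$. Fix an assignment for which at least $\delta|E|/8$ edges are *good*, meaning that each side receives at least $4\lambda\ell$ indices of $I_e$.

For a vertex $z$, let $I(z)$ consist of the indices $i$ assigned to the side of $z$ for which $E_i$ contains an edge at $z$. For $i\in I(z)$, fix a query $x_{i,z}\in G_i$ and an entry of it that is a piece $(e',g_i)$ with $z$ an end of $e'$. Let $L_{i,z}\subseteq[q]$ be the set of symbols that the answers in $L_i(x_{i,z})$ give for $z$ at this entry. Thus $|L_{i,z}|\le\ell$. Define
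$$\Lambda(z)=\{y:\mathrm{Enc}(y)_{g_i}\in L_{i,z}\text{ for all }i\in I(z)\}.$$
For every labeling $\sigma$,
$$\sigma(x_{i,z})\in L_i(x_{i,z})\text{ for all }i\in I(z)\quad\Longrightarrow\quad\sigma(z)\in\Lambda(z).\tag{2}$$
Since the $g_i$ are distinct, (a) gives $|\Lambda(z)|<\ell'$ whenever $z$ is an end of a good edge.

Suppose that $R_e$ meets $\Lambda(u)\times\Lambda(v)$ for every good edge $e=(u,v)$. Label each $z$ by a random member of $\Lambda(z)$, or arbitrarily if this set is empty. The expected fraction of satisfied edges is at least $\delta/(8\ell'^2)>\gamma$, contradicting Theorem 2. Hence some good edge $e=(u,v)$ has $R_e\cap(\Lambda(u)\times\Lambda(v))=\emptyset$.

The sets $I(u)$ and $I(v)$ are disjoint. Take $x_i=x_{i,u}$ for $i\in I(u)$, $x_i=x_{i,v}$ for $i\in I(v)$, and any $x_i\in G_i$ otherwise. By (2), a labeling that satisfies $e$ has $\sigma(x_i)\notin L_i(x_i)$ for some $i$. (*End of the proof for Claim 3*)

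*Colorings.* Embed $A$ in a finite field $\mathbb F$ with $|A|\le|\mathbb F|\le2|A|$. Since $|A|\ge k$, we can fix a map $\mathbb F\to[k]$ taking every value at least $|\mathbb F|/(2k)$ times. Compose each polynomial of degree less than $\ell$ with this map. This gives a family $H$ of colorings $h:A\to[k]$, indexed by the polynomials, with $|H|\le n^\ell$. For random $h\in H$, the colors of any $\ell$ distinct answers are independent, and each color has probability at least $1/(2k)$.

**Claim 4.** Let $j\in[k]$ and $B\subseteq A$ with $|B|>\ell$. All but at most a fraction $2n^{-4k}$ of the $h\in H$ give color $j$ to at least $|B|/(4\ell)$ members of $B$.

*Proof for Claim 4.* The set $B$ contains at least $|B|/(2\ell)$ disjoint subsets of size $\ell$. Each misses color $j$ with probability at most $\exp(-\ell/2k)\le n^{-4k}$. By Markov's inequality, half or more of them miss it with probability at most $2n^{-4k}$. (*End of the proof for Claim 4*)

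*The sample.* We define a regular pattern $\tau$ in three levels.

- It is a list of *blocks* $(j,i)\in[k]\times[p]$. Block $(j,i)$ and everything in it has color $j$.
- Each block is a list of $p'$ *cells*.
- Each cell $c$ is a list of variables $\xi_{c,x,b}$, one for each $(x,b)\in X\times A$.

By (1), the number of variables is $kpp'M|A|\le n^{1-\varepsilon/8+o(1)}$. So all encodings over $\tau$ have size at most $n$.

Let $\Omega=(X\times H)^{k-1}$. For $\omega=((x_1,h_1),\dots,(x_{k-1},h_{k-1}))\in\Omega$ and $j\in[k]$, put
$$Y_j(\omega)=\{(x_\mu,b):\mu\in[k-1],\ b\in A,\ h_\mu(b)=j\}.$$
A map $F$ from the cells to $\Omega$ defines an encoding $T(F)$: in a cell $c$ of color $j$, the variable $\xi_{c,x,b}$ is off iff $(x,b)\in Y_j(F(c))$. We write $T(\omega)$ when $F$ has the constant value $\omega$. Define
$$Pos=\{T(\omega):\omega\in\Omega\},$$
$$Neg=\Bigl\{T(F):\bigcup_{c\text{ of color }j}Y_j(F(c))\text{ is unavoidable for every }j\in[k]\Bigr\}.$$

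There are $|\Omega|^{kpp'}$ maps $F$. Each union above involves at most $kpp'$ queries. We can test whether it is unavoidable by trying every edge and all labelings of the at most $2Dkpp'+2$ vertices concerned. So both sets can be written down in time $2^{(k\log n)^{O(1)}}=2^{n^{o(1)}}$.

*The satisfiable case.* Let $\sigma$ satisfy all edges. Obtain the regular pattern $\pi_j$ from $\tau$ by switching on $\xi_{c,x,\sigma(x)}$ for all queries $x$ and all cells $c$ of color $j$.

For any $\omega$, the $k-1$ colors $h_\mu(\sigma(x_\mu))$ miss some $j\in[k]$. Then $Y_j(\omega)$ contains no pair $(x,\sigma(x))$, so $T(\omega)\in L(\pi_j)$. On the other hand, every unavoidable set contains such a pair, so no tree of $Neg$ lies in any $L(\pi_j)$. Thus we have a Yes instance, whatever the random choices were.

*The unsatisfiable case.* Assume (a) and (b). Let an automaton of width at most $t$ on the sample accept all of $Pos$. We show that it accepts a tree of $Neg$.

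Fix an accepting run on $T(\omega)$ for every $\omega$. For a cell or a block $c$, write $\omega\sim_c\omega'$ if the two runs have the same state at the root of $c$. Each of these equivalence relations has at most $t$ classes.

A *line* is a subset of $\Omega$ obtained by letting one $h_\mu$ range over $H$ and fixing all other components. Call $\omega$ *rich* if, for every cell $c$, the $\sim_c$-class of $\omega$ contains more than a fraction $2n^{-4k}$ of each of the $k-1$ lines through $\omega$. For a given cell and line, the classes that fail this condition cover at most a fraction $2tn^{-4k}$ of the line. Since $t\le n^k$, the fraction of $\Omega$ that is not rich is at most $k\cdot kpp'\cdot2tn^{-4k}\le1/2$.

**Claim 5.** Let $\omega$ be rich, let $x$ be one of its queries, and consider a block of color $j$. There are $\omega_c\sim_c\omega$, one for each cell $c$ of the block, and a set $L\subseteq A$ with $|L|\le\ell$, such that
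$$\bigcup_cY_j(\omega_c)\supseteq\{x\}\times(A\setminus L).$$

*Proof for Claim 5.* Let $x=x_\mu$. Start with $B=A$ and go through the cells of the block. If $|B|\le\ell$, take $\omega_c=\omega$. Otherwise, by richness and Claim 4, we can change $h_\mu$ to obtain $\omega_c\sim_c\omega$ whose new coloring gives color $j$ to at least $|B|/(4\ell)$ members of $B$. Remove these members from $B$. Since $|A|(1-1/(4\ell))^{p'}\le|A|/n\le1$, the final set $B$ has size at most $\ell$. Take it as $L$. (*End of the proof for Claim 5*)

Call a class of a block *small* if it has fewer than $|\Omega|/(4kpt)$ rich elements. The small classes of all $kp$ blocks together contain at most $|\Omega|/4$ rich elements. So some rich $\omega^*$ lies in no small class.

Let $G_{j,i}$ be the set of queries that occur in the rich elements $\omega\sim_{(j,i)}\omega^*$. All $k-1$ queries of such an element lie in $G_{j,i}$. Hence, by (1),
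$$\left(\frac{|G_{j,i}|}{M}\right)^{k-1}\ge\frac1{4kpt}\ge\left(\frac KM\right)^{k-1},$$
so $|G_{j,i}|\ge K$.

For each $x\in G_{j,i}$, choose a rich $\omega_{j,i,x}\sim_{(j,i)}\omega^*$ in which $x$ occurs. Apply Claim 5 to this element, the query $x$ and the block $(j,i)$, and call the resulting set $L_{j,i}(x)$. For each color $j$, Claim 3 gives queries $x_{j,i}\in G_{j,i}$ such that
$$\bigcup_{i\in[p]}\{x_{j,i}\}\times\bigl(A\setminus L_{j,i}(x_{j,i})\bigr)$$
is unavoidable.

Now start from the accepting run on $T(\omega^*)$ and make two rounds of replacements.

1. Replace each block $(j,i)$, together with its part of the run, by the same block of $T(\omega_{j,i,x_{j,i}})$.
2. Inside this block, replace each cell $c$, together with its part of the run, by the same cell of $T(\omega_c)$. Here $\omega_c$ comes from the application of Claim 5 that defined $L_{j,i}(x_{j,i})$.

Every replacement keeps the state at the root of the replaced subtree. So the result is an accepting run on $T(F)$, where $F(c)=\omega_c$. Supersets of unavoidable sets are unavoidable, so Claim 5 gives $T(F)\in Neg$, as required.

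*Conclusion.* To decide the formula, construct $Pos$ and $Neg$. If they intersect, the formula is unsatisfiable. Otherwise run the assumed algorithm, with its error reduced to $1/10$ by repetition. The answer is correct with probability at least $4/5$, and the total time is $2^{O(n^\alpha)}=2^{o(N)}$. This contradicts rETH. □

**Example 1** The following toy case shows why one positive example can depend on $k-1$ queries. Let $k=3$ and $A=\{b_1,b_2,b_3\}$. Let $\omega=((x_1,h_1),(x_2,h_2))$, where $h_1$ colors the three answers $1,2,3$ and $h_2$ colors them $3,3,1$. Then
$$Y_1=\{(x_1,b_1),(x_2,b_3)\},\quad Y_2=\{(x_1,b_2)\},\quad Y_3=\{(x_1,b_3),(x_2,b_1),(x_2,b_2)\}.$$
If the answers to $x_1,x_2$ are $b_2,b_1$, only $\pi_1$ matches $T(\omega)$. If they are $b_2,b_3$, only $\pi_3$ does. If they are $b_1,b_1$, only $\pi_2$ does. The example is always positive, but the pattern that explains it depends on both answers.

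**Corollary 4** *Assume rETH, and let $\alpha,\varepsilon,t$ be as in Theorem 3. Then $\mathcal{TPL}^k_{reg}$, and hence $\mathcal{TPL}^k$, is not PAC-learnable in time $2^{O(n^\alpha)}$ by unions of at most $t$ tree pattern languages, or by tree automata of width at most $t$.*

**Proof.** Given an instance of GAP-CONSISTENCY$(k,t)$, run the learner on the uniform distribution over the sample, with $\varepsilon_0=1/(2m)$ and $\delta_0=1/10$. Stop it at its time bound. Answer Yes iff its output is consistent and has at most $t$ patterns, or width at most $t$ on the sample. Error at most $\varepsilon_0$ forces consistency, so a Yes instance is accepted with probability at least $9/10$. A No instance is never accepted. This contradicts Theorem 3. □

## 3 The exponent is optimal

Blum and Singh [3] showed that, for constant $k$, the class of $k$-term DNF is learnable in polynomial time by larger DNF formulas. The next theorem is a counterpart for tree patterns, in which extra time reduces the size of the hypothesis.

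**Theorem 5** *Let $1\le s\le n$ be an integer. Given a sample of total size $m$, with trees of size at most $n$, that is consistent with a member of $\mathcal{TPL}^k$, one can find a consistent union of at most $(n/s+2)^{k-1}$ tree pattern languages in deterministic time $n^{O(ks)}m^{O(1)}$. For $\mathcal{TPL}^k_{reg}$, the patterns found can be taken to be regular.*

**Proof.** Let $\mathrm{rk}(\pi)$ be $|\pi|$ minus the number of distinct variables of $\pi$. This standard measure increases strictly on passing to a proper instance $\pi\theta$. Indeed, the increase is at least $\sum_\xi|\xi\theta|$ minus the number of distinct variables of $\pi\theta$, where $\xi$ ranges over the distinct variables of $\pi$. This is positive unless $\theta$ is a renaming. For nonempty $P\subseteq Pos$ we have $0\le\mathrm{rk}(\mathrm{lgg}(P))\le n$.

The *features* of a ground tree $w$ are the following patterns.

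- For each position, the most general pattern that has the symbols of $w$ at this position and all its ancestors.
- For two distinct positions with equal subtrees, the most general pattern that has the symbols of $w$ at their proper ancestors and the same variable at both positions.

A tree of size at most $n$ has at most $n^2$ features. They have the following property:

$(*)$ If $w\in L(\pi)$ and $w'\notin L(\pi)$, then $w$ has a feature $\varphi$ with $\pi\le\varphi$ and $w'\notin L(\varphi)$.

Indeed, either $w'$ lacks a function symbol of $\pi$ at its position, and a feature of the first kind works, or $w'$ has different subtrees at two occurrences of a variable of $\pi$, and one of the second kind works.

Call a nonempty $P\subseteq Pos$ *safe* if $L(\mathrm{lgg}(P))\cap Neg=\emptyset$. We run $\mathrm{Cover}(Pos,k)$, where $\mathrm{Cover}(P,j)$ is the following procedure.

1. If $P=\emptyset$, return $\emptyset$. Otherwise, if $j=0$, fail.
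2. Fix $w\in P$ and set $Q=\emptyset$.
3. While $P$ is not safe, search for a set $S$ of at most $s$ features of $w$ such that $P'=P\cap\bigcap_{\varphi\in S}L(\varphi)$ satisfies both conditions:
   - $P'$ is safe, or $\mathrm{rk}(\mathrm{lgg}(P'))\ge\mathrm{rk}(\mathrm{lgg}(P))+s$;
   - $\mathrm{Cover}(P\setminus P',j-1)$ does not fail.

   If there is no such $S$, fail. Otherwise add the patterns returned by the recursive call to $Q$, and set $P=P'$.
4. Return $Q\cup\{\mathrm{lgg}(P)\}$.

The tree $w$ always remains in $P$. Whenever the procedure returns, its patterns cover its input and avoid $Neg$.

Every iteration of the loop except the last raises the rank by at least $s$, so there are at most $n/s+1$ iterations. Let $t_j$ be the largest number of patterns returned at level $j$. Then $t_0=0$ and $t_j\le1+(n/s+1)t_{j-1}$, which gives $t_k\le(n/s+2)^{k-1}$. Each call makes at most $(n+1)(n^2+1)^s$ recursive calls, and the depth is $k$. This gives the time bound.

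It remains to show, by induction on $j$, that the procedure does not fail if $P$ is covered by $j$ patterns that avoid $Neg$. This is clear if $P=\emptyset$, and hence for $j=0$. Otherwise let $\pi$ be one of these patterns with $w\in L(\pi)$, and consider any iteration.

Start with $S=\emptyset$. While $|S|<s$ and the corresponding set $P'$ contains a tree $w'\notin L(\pi)$, add to $S$ the feature $\varphi$ given by $(*)$. The relation $\mathrm{lgg}(P')\le\varphi$ fails before this addition and holds after it. So each addition replaces $\mathrm{lgg}(P')$ by a proper instance.

At the end, either the rank has risen by at least $s$, or $P'\subseteq L(\pi)$ and $P'$ is safe. All features in $S$ generalize $\pi$, so $P\setminus P'$ is disjoint from $L(\pi)$. It is therefore covered by the other $j-1$ patterns, and the recursive call succeeds by induction. Thus a suitable $S$ exists in every iteration.

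For $\mathcal{TPL}^k_{reg}$, use only features of the first kind, and rename apart the variable occurrences in each lgg. This gives the least regular generalization, and the same proof applies. □

**Corollary 6** *For every $0<\alpha<1$, the classes $\mathcal{TPL}^k$ and $\mathcal{TPL}^k_{reg}$ are PAC-learnable in time $2^{O(n^\alpha)}$ by unions of*
$$n^{(1-\alpha+o(1))(k-1)}$$
*tree pattern languages. The class $\mathcal{TPL}^k_{reg}$ is also learnable in this time by tree automata of that width. Under rETH, the constant $1-\alpha$ cannot be lowered in any of these statements.*

**Proof.** Use Theorem 5 with $s=\lfloor n^\alpha/(k\log n)\rfloor$. It returns at most $t=n^{(1-\alpha+o(1))(k-1)}\le 2^{n^{o(1)}}$ patterns. Each generalizes an example and so has size at most $n$. There are $2^{O(tn\log n)}$ such hypotheses, and Theorem 1 applies. A union of $t$ regular patterns gives an automaton of width at most $t$. Optimality is Corollary 4. □

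## 4 Discussion

Corollary 6 can also be read as a bound on time. For $0<\beta<1$, learning with $n^{\beta(k-1)}$ patterns takes time $\exp(n^{1-\beta\pm o(1)})$ under rETH. For example, learning two patterns by $\sqrt n$ patterns takes time $\exp(n^{1/2\pm o(1)})$.

The same trade-off holds for learning $k$-term DNF on $n$ variables by DNF. For the lower bound, read the variables of $\tau$ as Boolean variables. Each $\pi_j$ is then a monotone term, and each satisfiable term is a regular pattern. For the upper bound, encode assignments over a list of $n$ variables. By Claim 1, the patterns returned in Theorem 5 are terms. The same encoding, together with [13], shows that the NP-completeness in [2] holds over our fixed alphabet. The reduction in [2] uses three symbols, two of them of growing arity.

The closest earlier lower bounds that we know for a bounded number of terms are the following.

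- Alekhnovich et al. [1] showed that learning 2-term DNF by any constant number of terms is NP-hard.
- Khot and Saket [10] extended this to weak learning.
- Ghoshal and Saket [8] extended it to functions of constantly many halfspaces.

Theorem 3 replaces the constant number of terms by the optimal power of $n$, for every time bound $2^{n^\alpha}$, and allows nondeterministic automata as hypotheses. Automata can be far more succinct than unions. For instance, constant width suffices to test the parity of the number of variables that are on in an encoding, whereas Claim 1 shows that this takes exponentially many patterns.

Two other lines of work concern larger targets. The hardness result of Pitt and Warmuth [12] for automata has general automata as targets. The representation-independent result of Daniely and Vardi [7] needs $k\to\infty$ and a cryptographic assumption. The same restriction to general automata as targets applies to the later bounds in [6].

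Our result does not subsume those of [8, 10]. It assumes rETH rather than $\mathrm{NP}\ne\mathrm{RP}$, and for constant $k$ it runs the learner with error parameter $2^{-\mathrm{polylog}\,n}$. We leave open the trade-off at constant error. We also leave open the exact trade-off for the total number of states of an automaton, where our bounds for $\mathcal{TPL}^k_{reg}$ differ by a factor of about $n$.
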